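# Dimension-free sparsification from domination coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let Λ be the largest total of the optimal domination coefficients of a sum in a proper cone. For each fixed ε, the worst-case size of an ε-sparsifier lies between $\Omega(\Lambda)$ and $(2/\varepsilon)^{O(\Lambda\log 2\Lambda)}$, whatever the dimension or barrier parameter. The order of this exponent is optimal. It follows that a family of proper cones either has dimension-free sparsifiers or has every proper cone as a limit of its sections. We also show that passing to the dual cone costs at most an exponential, and that norm cones incur this cost. Finally, the Gaussian positivity exponent of a $d$-dimensional proper cone determines the best constant in its $O(1/\varepsilon^2)$ support bound, up to a factor $O(\log^4 2d)$.

## 1 Introduction

Throughout, $K$ is a proper cone: closed, convex, pointed and full-dimensional in a real space of finite positive dimension. Its dual is $K^*$, and $x\preceq y$ means $y-x\in K$. An ε-sparsifier of a list $v_1,\dots,v_m\in K$ with sum $e$, for $0<\varepsilon<1$, is a vector $w\in\mathbb R^m_+$ with

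$$(1-\varepsilon)e\preceq\sum_i w_iv_i\preceq(1+\varepsilon)e. \tag{1}$$

Let $\mathrm{sp}_K(\varepsilon)$ be the least support size that suffices for every list. Restricting to interior sums gives the same number [11, Theorem 4.1].

Liu [11] derives two properties of a cone from a θ-self-concordant barrier. Every list has domination coefficients $v_i\preceq\lambda_ie$ with $\sum_i\lambda_i\le\theta$, and a sum with independent symmetric coefficients lies in $K$ with probability at least $\exp(-2\theta)$. The second property yields his sparsifiers, while the first is used to bound lift degrees from below. We ask what each property says about sparsification when no good barrier exists.

For $x,e\in K$ put $\|x\|_e=\inf\{t\ge0:x\preceq te\}$. The *domination number* of $K$ is

$$\Lambda(K)=\sup\Big\{\sum_i\|v_i\|_e:\ v_1,\dots,v_m\in K,\ e=\sum_iv_i\Big\}.$$

The letters $c,C$ denote positive absolute constants. Set

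$$\tau=\frac{\varepsilon}{1+\sqrt{1-\varepsilon^2}}\in[\varepsilon/2,\varepsilon],\qquad\text{so that}\qquad\frac{1+\varepsilon}{1-\varepsilon}=\Big(\frac{1+\tau}{1-\tau}\Big)^2. \tag{2}$$

**Theorem 1.1** (Sparsification from domination)**.** *For every proper cone $K$ and $0<\varepsilon<1$, with $\Lambda=\Lambda(K)$,*

$$\frac{(1-\varepsilon)\Lambda}{16}\le\mathrm{sp}_K(\varepsilon)\le(2\Lambda)^{C(1+\Lambda\log(1/\tau))}.$$

*Independent sampling in proportion to $\|v_i\|_e$, followed by one common rescaling, achieves the upper bound with probability at least $3/4$. For every $L\ge2$ and $0<\varepsilon<1$, some proper cone has $\Lambda(K)\le L$ and $\mathrm{sp}_K(\varepsilon)\ge(2L)^{c(1+L\log(1/\tau))}$.*

Corollary 2.3 uses this to characterize the families of cones with dimension-free sparsifiers. Theorem 4.1 gives $\mathrm{sp}_{K^*}(\varepsilon)\le(2/\varepsilon)^{C\,\mathrm{sp}_K(1/2)}$, which is optimal apart from $C$ when $\varepsilon\le1/2$. Theorem 5.1 reverses the implication from positivity to sparsification, for Gaussian coefficients and with a polylogarithmic loss in the dimension.

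**Comparison with prior bounds.** Saunderson [19] introduced the sparsification function and bounded it by $\lceil(4\nu/\varepsilon)^2\rceil$ for ν-logarithmically homogeneous barriers. Liu [11] obtained $O(\theta/\varepsilon^2)$, and Friedland [7, Theorem 3.6] gave a variational proof of that order. These bounds are smaller than ours when θ is comparable to Λ, but θ can be arbitrarily large while Λ stays bounded. For fixed $q>2$, every barrier on the epigraph of the $\ell_q^n$ norm has $\theta=\Omega(n^{1-2/q})$ [5, Lemma 11]. We show that this cone has $\Lambda=O(q/\log q)$ and $\mathrm{sp}_K(\varepsilon)=O(q/\varepsilon^2)$.

The numbers $\|v_i\|_e$ are the sensitivities of Langberg and Schulman [10]. The general sampling bounds in [10, 6] depend on a combinatorial dimension as well as on total sensitivity, and for a single list some such dependence is necessary (see Lemma 5.2). We remove it by bounding the sensitivities of further vectors in the cone, namely residuals of sample means. For a fixed code, sparsifiability has been related to non-redundancy parameters [4, 9].

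The model for Corollary 2.3 is the theory of type [13]. A Banach space has a dimension-free approximate Carathéodory theorem exactly when it has nontrivial type; see [1]. In our setting the norm changes with the sum, and orthants take the place of $\ell_1^k$.

## 2 Orthants from domination

A *slack matrix* of $K$ is a square matrix $P_{ji}=\langle y_j,v_i\rangle$ with $y_j\in K^*$ and $v_i\in K$.

**Lemma 2.1.** *The number $\Lambda(K)$ is the supremum of $\operatorname{tr}P$ over slack matrices with row sums at most one. Moreover, $1\le\Lambda(K)=\Lambda(K^*)\le\dim K$.*

*Proof.* Bipolarity gives $\|v_i\|_e=\sup\{\langle y,v_i\rangle:y\in K^*,\ \langle y,e\rangle\le1\}$, which proves the trace formula. Such a matrix has rank at most $\dim K$ and spectral radius at most one, so its trace is at most $\dim K$. One nonzero summand gives $\Lambda\ge1$.

For $0<t<1$, the vector $z=\sum_{h\ge0}(tP^{\mathsf T})^h\mathbf 1$ is positive and satisfies $tP^{\mathsf T}z\le z$. Replace $y_j$ by $tz_jy_j$ and $v_i$ by $v_i/z_i$. The new matrix has column sums at most one and trace $t\operatorname{tr}P$. Its transpose is a slack matrix of $K^*$. Let $t\uparrow1$ to get $\Lambda(K^*)\ge\Lambda(K)$, and then exchange the cones. □

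For a fixed base of the cone, Matsumoto and Kimura [12] identify the corresponding maximal trace with one plus the Minkowski asymmetry of that base.

**Lemma 2.2.** *For $0<\eta<1$, some slack matrix of order at least $\eta\Lambda(K)/4$ has unit diagonal and off-diagonal row sums at most η.*

*Proof.* Take $P$ as in Lemma 2.1 with $\lceil\eta\operatorname{tr}P/4\rceil=\lceil\eta\Lambda/4\rceil$. Keep each index $i$ independently with probability $\eta P_{ii}/2$, and divide each kept $v_i$ by $P_{ii}$. Given that $j$ is kept, its off-diagonal row sum has mean at most $\eta/2$. It therefore exceeds η with probability at most $1/2$. Delete the indices for which it does. The expected number remaining is at least $\eta\operatorname{tr}P/4$. □

*Proof of the lower bound in Theorem 1.1.* Take this matrix for $\eta=(1-\varepsilon)/4$, and let $w$ sparsify its vectors $v_i$. Pairing (1) with $y_j$ gives

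$$1-\varepsilon\le(Pw)_j\le(1+\varepsilon)(1+\eta)<3.$$

Thus every weight is below 3. If $w_j=0$, then $(Pw)_j\le3\eta<1-\varepsilon$. Hence $w$ has full support. □

A *section* of $K$ is its preimage under an injective linear map. Limits of cones are Painlevé–Kuratowski limits, as in [11, Section 4].

**Corollary 2.3.** *For a family $\mathcal K$ of proper cones, the following are equivalent.*

1. *$\sup_{K\in\mathcal K}\mathrm{sp}_K(\varepsilon)<\infty$ for some $0<\varepsilon<1$.*
2. *There is $b$ with $\mathrm{sp}_K(\varepsilon)\le(2/\varepsilon)^b$ for all $K\in\mathcal K$ and $0<\varepsilon<1$.*
3. *$\sup_{K\in\mathcal K}\Lambda(K)<\infty$.*
4. *Some proper cone is not a limit of sections of members of $\mathcal K$.*

*Proof.* The first three are equivalent by Theorem 1.1, whose upper bound is proved in Section 3. A bound $\mathrm{sp}_K(\varepsilon)\le s$ passes to sections and their limits [11, Theorem 4.1]. It excludes $\mathbb R^k_+$ for $k>s$, since the coordinate vectors need all $k$ weights. Thus the first condition implies the fourth.

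Suppose Λ is unbounded, and let $\{x:Ax\ge0\}$ be a proper polyhedral cone with $k$ inequalities. For every $0<\eta<1$, some $K\in\mathcal K$ has a $k\times k$ slack matrix $P$ as in Lemma 2.2. Since $PA$ is injective, so is $x\mapsto\sum_i(Ax)_iv_i$. The resulting section lies between $\{Ax\ge0\}$ and $\{PAx\ge0\}$, so it converges to the former as $\eta\downarrow0$. Polyhedral approximation and a diagonal sequence then give every proper cone. □

## 3 Amplification of sample means

Let $U$ be a finitely supported random vector in $K$ with mean $e\ne0$. Write $\bar U_n$ for the mean of $n$ independent copies, and put

$$a_e(x)=\max\{t\ge0:te\preceq x\},\qquad x\in K.$$

This function is concave. Adding $u\in K$ increases each of $a_e$ and $\|\cdot\|_e$ by an amount between zero and $\|u\|_e$. The definition of Λ and the Efron–Stein inequality [3, Theorem 3.1] therefore give

$$\mathbb E\|\bar U_n\|_e\le\Lambda(K),\qquad\max\big\{\operatorname{Var}\|\bar U_n\|_e,\ \operatorname{Var}a_e(\bar U_n)\big\}\le\frac{\mathbb E\|U\|_e^2}{n}. \tag{3}$$

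Call $U$ *$L$-regular* if $\mathbb E\|U\|_e^2\le8L^2$.

**Lemma 3.1.** *If $\Lambda(K)\le L$ and $k\ge2^{10}L^3$, every $L$-regular $U$ satisfies $\mathbb E\,a_e(\bar U_k)\ge1/(32L)$.*

*Proof.* Take one more independent copy $U_0$, and set $\lambda=\|U_0\|_{U_0+k\bar U_k}$. Exchangeability of the $k+1$ copies gives $\mathbb E\lambda\le L/k$. When $\lambda\le1/2$ we have $U_0\preceq2\lambda k\bar U_k$. Otherwise use $U_0\preceq\|U_0\|_e\,e$. Averaging over $U_0$ alone gives

$$e\preceq A\,\bar U_k+B\,e,\qquad A=2k\,\mathbb E_{U_0}\lambda,\qquad B=\mathbb E_{U_0}\big[\|U_0\|_e\mathbf 1_{\lambda>1/2}\big].$$

Here $\mathbb EA\le2L$, and Cauchy–Schwarz gives $\mathbb EB\le\sqrt{8L^2\cdot2L/k}\le1/8$. By Markov's inequality, both $A\le8L$ and $B\le1/2$ hold with probability at least $1/2$. On that event $a_e(\bar U_k)\ge1/(16L)$. □

The next proof uses blocking, as in the submultiplicativity of type constants [13], and the classical double-sample argument.

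**Theorem 3.2** (Amplification)**.** *Let $\Lambda(K)\le L$ and $0<\kappa\le1/2$, and let $k\ge9L/\kappa$ be an integer. Suppose $\mathbb E\,a_e(\bar U_k)\ge\kappa$ for every $L$-regular $U$, where $e=\mathbb EU$. Then*

$$\mathrm{sp}_K(\varepsilon)\le k^{\,9+3\kappa^{-1}\log(1/\tau)}.$$

*The sampling procedure in Theorem 1.1 achieves this bound with probability at least $3/4$.*

*Proof.* *Lower order bound.* We first show that every $L$-regular $U$ satisfies

$$\mathbb E\,a_e(\bar U_{k^r})\ge1-(1-\kappa)^r,\qquad r=0,1,2,\dots \tag{4}$$

The case $r=0$ is trivial. Define

$$\xi=\kappa\,\frac{a_e(\bar U_k)}{\mathbb E\,a_e(\bar U_k)},\qquad Z=\bar U_k-\xi e.$$

The hypothesis gives $Z\in K$, and its mean is $e'=(1-\kappa)e$. Since $Z\preceq\bar U_k$, (3) gives

$$\mathbb E\|Z\|_{e'}^2\le4\,\mathbb E\|\bar U_k\|_e^2\le4(L^2+8L^2/k)\le8L^2.$$

Thus $Z$ is again $L$-regular. Splitting $k^{r+1}$ samples into blocks of size $k$ gives $\bar U_{k^{r+1}}=\bar Z_{k^r}+\bar\xi_{k^r}e$. The induction hypothesis for $Z$ yields

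$$\mathbb E\,a_e(\bar U_{k^{r+1}})\ge(1-\kappa)\big(1-(1-\kappa)^r\big)+\kappa,$$

which proves (4).

Now take a list of nonzero $v_i$ with sum $e$. Let $U=v_i/p_i$ with probability $p_i$ proportional to $\|v_i\|_e$. Then $\mathbb EU=e$ and $\|U\|_e\le L$. Set

$$t=\min\{\tau,1-\kappa\},\qquad r=2+\lceil3\kappa^{-1}\log(1/t)\rceil,\qquad n=k^r.$$

The right side of (4) is then at least $1-t^3$. Also $r\le9+3\kappa^{-1}\log(1/\tau)$, because $-\log(1-\kappa)\le2\kappa$.

*Upper order bound.* Take $2n$ independent copies $W_i$ of $U+e$, with average $\hat e\succeq e$. Condition on them. Their empirical distribution is $L$-regular, since $W_i\preceq(L+1)\hat e$.

Draw $n$ indices from $[2n]$ with replacement, and complete the set of drawn indices at random to a set $I$ of size $n$. Then $I$ is uniform. Given $I$, each of its indices was drawn once on average, which is Hoeffding's comparison [8]. Let $X$ and $Y$ be the averages of $W_i$ over $I$ and its complement, and put $\alpha=a_{\hat e}(X)$. Concavity and (4) give $\mathbb E\alpha\ge1-t^3$.

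From $\hat e=(X+Y)/2$ we get $\alpha Y\preceq(2-\alpha)X$. Here $\alpha<2$, because $Y\ne0$ and $K$ is pointed. Unconditionally, $X$ and $Y$ are independent copies of $\bar U_n+e$. Hence

$$\mathbb E\Big[\frac{\alpha}{2-\alpha}\,\Big|\,Y\Big]\,Y\preceq2e.$$

The coefficient of $Y$ is thus at most $2/\|Y\|_e$. Jensen's inequality gives

$$\mathbb E\,\frac{2}{1+\|\bar U_n\|_e}\ge\frac{1-t^3}{1+t^3}. \tag{5}$$

*Rescaling.* Put $h=t^2-t^3\ge\kappa t^2$. Then $n\ge k^2t^{-4}\ge81L^2/h^2$. By (3), $a_e(\bar U_n)$ has variance at most $L^2/n$, and the random variable in (5) has variance at most $4L^2/n$. The right side of (5) exceeds $(1-t^2)/(1+t^2)$ by at least $h/2$. By Chebyshev's inequality, the bounds

$$a_e(\bar U_n)\ge1-t^2,\qquad\frac{2}{1+\|\bar U_n\|_e}\ge\frac{1-t^2}{1+t^2}$$

both hold except with probability $17L^2/(nh^2)<1/4$. They imply

$$\frac{\|\bar U_n\|_e}{a_e(\bar U_n)}\le\frac{1+3t^2}{(1-t^2)^2}\le\Big(\frac{1+t}{1-t}\Big)^2\le\frac{1+\varepsilon}{1-\varepsilon}.$$

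Multiplying $\bar U_n$ by $2/(a_e(\bar U_n)+\|\bar U_n\|_e)$ gives (1) with at most $n$ summands. □

*Proof of the upper bound in Theorem 1.1.* Apply Lemma 3.1 and Theorem 3.2 with $L=\Lambda$, $\kappa=1/(32\Lambda)$ and $k=\lceil2^{10}\Lambda^3\rceil\le(2\Lambda)^{11}$. □

## 4 Transfer to the dual cone

Let $s=\mathrm{sp}_K(1/2)$. Theorem 1.1 and Lemma 2.1 already bound $\mathrm{sp}_{K^*}(\varepsilon)$ by $(2/\varepsilon)^{O(s\log2s)}$. We remove the logarithm by indexing samples with subsets, as in Assouad's bound on the dual VC dimension [2].

**Theorem 4.1** (Duality)**.** *Every proper cone satisfies $\mathrm{sp}_{K^*}(\varepsilon)\le(2/\varepsilon)^{C\,\mathrm{sp}_K(1/2)}$ for $0<\varepsilon<1$.*

*Proof.* Set $L=32s\ge\Lambda(K^*)$, $\eta=1/100$, $b=2^{20}L^2s4^s$ and $k=\frac b2\binom{2s}{s}$. Let $Y$ be $L$-regular in $K^*$ with mean $f$, and put $\mu=\mathbb E\,a_f(\bar Y_k)$. We show that $\mu\ge1/8$.

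For every $s$-element set $T\subset[2s]$, take an independent block of $b$ copies of $Y$, with average $Y_T$. For $j\in[2s]$, let $Z_j$ be the average of $Y_T$ over $T\ni j$. It is an average of $k$ copies. By bipolarity, choose $v_j\in K$ as a function of $Z_j$ so that

$$\langle f,v_j\rangle=1,\qquad\langle Z_j,v_j\rangle\le a_f(Z_j)+\eta.$$

Then $0\le\langle y,v_j\rangle\le\|y\|_f$ for all $y$ in the support of $Y$. Each of the variables

$$a_f(Z_j)-\mu,\qquad\langle Y_T,v_j\rangle-1\quad(j\notin T),\qquad\langle Y_T-Z_j,v_j\rangle\quad(j\in T)$$

has second moment at most $8L^2/b$. For the first use (3), and for the second use the independence of $Y_T$ and $v_j$. For the third, condition on the multiset of $k$ vectors that form $Z_j$. This fixes $v_j$ and makes block $T$ a sample of size $b$ without replacement. Its conditional variance is at most $1/b$ times the average of $\|y\|_f^2$ over that multiset.

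There are at most $2s4^s$ variables. By Chebyshev's inequality, some outcome makes all of them at most η in absolute value. For this outcome take a $1/2$-sparsifier $w$ of $v_1,\dots,v_{2s}$, supported in an $s$-element set $T$. Pairing (1) with $f$ gives $\sum_jw_j\le3s$. Pairing it with $Y_T$ gives

$$\frac{s(1-\eta)}2\le\sum_{j\in T}w_j\langle Y_T,v_j\rangle\le3s(\mu+3\eta).$$

Hence $\mu\ge1/8$. Apply Theorem 3.2 to $K^*$ with $\kappa=1/8$, using $k=2^{O(s)}$ and $1/\tau\le2/\varepsilon$. □

## 5 Positivity and linear-size sparsification

With independent standard Gaussian $g_i$, and the first supremum taken over finite lists in $K$, define

$$\rho(K)=\sup\Big(-\log\mathbb P\Big[\sum_ig_iv_i\in K\Big]\Big),\qquad S(K)=\sup_{0<\varepsilon<1}\varepsilon^2\,\mathrm{sp}_K(\varepsilon).$$

Also put $J=\int_0^1\sqrt{\mathrm{sp}_K(\varepsilon)}\,d\varepsilon\ge1$.

**Theorem 5.1** (Converse to cone positivity)**.** *A proper cone of dimension $d$ satisfies $\rho(K)\le CJ^2\log^2(2d)$ and*

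$$c\,S(K)\le\rho(K)\le C\,S(K)\log^4(2d).$$

We do not know whether a logarithmic factor is necessary. For a list of length $m$, write

$$D=\Big\{x\in\mathbb R^m:\sum_ix_iv_i\in K\Big\}\supseteq\mathbb R^m_+.$$

Its dual $D^*\subseteq\mathbb R^m_+$ is the closure of $\{(\langle y,v_i\rangle)_i:y\in K^*\}$. Denote standard Gaussian measure by $\gamma_m$.

### 5.1 Sparsifiers from positivity

This direction is a Gaussian version of the symmetrization in [17, Section 5] and the support reduction in [11, Section 3].

*Proof of the lower bound in Theorem 5.1.* Let $m\ge\rho=\rho(K)$, and let $B$ be the Euclidean ball of radius $\sqrt m$. The set

$$G=\big\{z\in D:\operatorname{vol}\big(2B\cap(D-z)\cap(z-D)\big)\ge2^{-m}\exp(-\rho)\big\}$$

is convex by Brunn–Minkowski, and $G+\mathbb R^m_+\subseteq G$.

Fix $a\in\mathbb R^m_+$ with $\sum_ia_i=m$. The contraction $W=\operatorname{diag}(1/(1+a_i))$ has determinant at least $2^{-m}$ by the AM–GM inequality. The cone $W^{-1}D$ comes from a rescaled list, so its Gaussian measure is at least $\exp(-\rho)$. Since $B$ contains $[-1,1]^m$, the body $R=B\cap W^{-1}D$ has volume at least $2^m\exp(-\rho)$.

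For $b_0=\mathbb E[g\mid g\in W^{-1}D]$, Jensen's inequality applied to $\exp\langle b_0,g\rangle$ gives $\|b_0\|_2^2\le2\rho$. By polar integration, the barycenter $b$ of $R$ satisfies

$$\|b\|_2\le\frac{\sqrt m}{\mathbb E\|g\|_2}\|b_0\|_2\le2\sqrt\rho.$$

Milman and Pajor [14] give $\operatorname{vol}((R-b)\cap(b-R))\ge2^{-m}\operatorname{vol}R$. Applying $W$ shows that $Wb\in G$, and $\langle a,Wb\rangle\le\|b\|_1\le2\sqrt{\rho m}$. As $a$ was arbitrary, no hyperplane separates $\delta\mathbf 1$ from $G$ when $\delta=3\sqrt{\rho/m}$. Thus $\delta\mathbf 1\in G$. Bounding the Gaussian density on $2B$ gives

$$\gamma_m(Q)\ge\exp(-5m),\qquad Q=\Big\{x:-\delta e\preceq\sum_ix_iv_i\preceq\delta e\Big\}.$$

For a symmetric convex set of this measure, [16, Theorem 6] gives $x\in CQ\cap[-1,1]^m$ with at least $m/2$ coordinates equal to $\pm1$. After a change of sign, at least $m/4$ equal $-1$. Replacing $v_i$ by $(1+x_i)v_i$ removes a quarter of the list with relative error $O(\sqrt{\rho/m})$.

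Repeat while $m>C\rho/\varepsilon^2$. The errors are bounded by a geometric series with sum at most $\varepsilon/2$, provided $C$ is large. The accumulated factors lie between $1-\varepsilon/2$ and $\exp(\varepsilon/2)\le1+\varepsilon$. □

### 5.2 Positivity from sparsifiers

**Lemma 5.2.** *Let $0<\beta<1$, and suppose that a list of length $n$ has $\mathbf 1+\beta\sigma\in D^*$ for every $\sigma\in\{\pm1\}^n$. Each of its ε-sparsifiers has support at least $\frac n2(1-\tau/\beta)$. This is at least $n/5$ if $\varepsilon\le\min\{\beta,1/2\}$.*

*Proof.* Let the support have size $\alpha n$, and put $\beta'=\beta(1-2\alpha)\le\beta$. Take σ equal to $1$ exactly on the support. Testing (1) with $\mathbf 1\pm\beta\sigma$ gives

$$(1+\beta)\sum_iw_i\le(1+\varepsilon)(1-\beta')n,\qquad(1-\beta)\sum_iw_i\ge(1-\varepsilon)(1+\beta')n.$$

Divide these inequalities and use (2) to get $\beta'\le\tau$. Finally, $\tau/\varepsilon<3/5$ for $\varepsilon\le1/2$. □

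For example, the $n$ vectors $v_i=(1+\sigma_i/2)_\sigma\in\mathbb R_+^{2^n}$ have $\sum_i\|v_i\|_e\le3$, yet need $n/5$ summands at $\varepsilon=1/2$. The supremum over lists in Theorem 1.1 is therefore essential.

**Lemma 5.3.** *For every list and every $\lambda\in\mathbb R^m_+$,*

$$\mathbb E\sup\{\langle g,f\rangle:f\in D^*,\ f\le\lambda\}\le CJ\|\lambda\|_2.$$

*Proof.* On the support of λ, the vectors $(f_i/\lambda_i)_i$ form a convex class $\mathcal F$ of $[0,1]$-valued functions. A set $I$ is $t$-shattered if there are levels $h_i$ such that every choice of the inequalities $\le h_i$ or $\ge h_i+t$, for $i\in I$, is realized in $\mathcal F$. Let $v(t)$ be the largest size of such a set.

Rudelson and Vershynin [18, Theorem 1.2] bound the $L_2(\mu)$ entropy integral of $\mathcal F$ by $C\int_0^1\sqrt{v(t)}\,dt$ for every probability measure μ. Take $\mu_i=\lambda_i^2/\|\lambda\|_2^2$. Dudley's inequality then bounds the expectation in the lemma by $C\|\lambda\|_2\int_0^1\sqrt{v(t)}\,dt$.

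If $I$ is $t$-shattered, the restriction of $\mathcal F$ to $I$ contains the box $\prod_i[h_i,h_i+t]$, by taking convex combinations one coordinate at a time. The center $z$ of this box has $0<z_i\le1$, so the box contains all points $(z_i(1+t\sigma_i/2))_i$. Lemma 5.2 applies to the vectors $v_i/(\lambda_iz_i)$ with $\beta=t/2$, and gives $v(t)\le5\,\mathrm{sp}_K(t/2)$. □

*Proof of the upper bounds in Theorem 5.1.* The law of $\sum_ig_iv_i$ depends only on $\sum_iv_i\otimes v_i$. By Carathéodory's theorem we may assume $m\le d^2$.

Let Π be the Euclidean projection onto $D^*$. Moreau's decomposition gives $\Pi(x)-x\in D$ and $\langle x,\Pi(x)\rangle=\|\Pi(x)\|_2^2$. Set $\lambda_i=(\mathbb E\,\Pi_i(g)^2)^{1/2}$, $r=4+3\log_2m$ and $t=(r-1)^{-1/2}$. Smooth the projection with an independent standard Gaussian $g'$:

$$F(x)=\mathbb E\,\Pi\big(tx+\sqrt{1-t^2}\,g'\big).$$

Convexity of the two cones and Gaussian regression give

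$$F(x)\in D^*,\qquad F(x)-tx\in D,\qquad\mathbb E\langle g,F(g)\rangle=t\|\lambda\|_2^2. \tag{6}$$

Nelson's hypercontractive inequality [15] gives $\|F_i(g)\|_{L_r}\le\lambda_i$. The event $\Omega=\{F(g)\le2\lambda\}$ therefore fails with probability at most $m2^{-r}=1/(16m^2)$. By Hölder's inequality,

$$\mathbb E\big[|\langle g,F(g)\rangle|\mathbf 1_{\Omega^c}\big]\le3^{1/4}\|\lambda\|_1\,\mathbb P[\Omega^c]^{1/4}\le\|\lambda\|_2.$$

Lemma 5.3 bounds the contribution of Ω to the expectation in (6). Together these give $t\|\lambda\|_2^2\le CJ\|\lambda\|_2$. Thus $z=2\lambda/t$ has $\|z\|_2\le CJr$.

On Ω, both $2\lambda-F(g)$ and $F(g)-tg$ belong to $D$, so $z-g\in D$. Symmetry, a Gaussian change of measure and Cauchy–Schwarz give

$$\frac12\le\mathbb P[z+g\in D]\le\gamma_m(D)^{1/2}\exp(\|z\|_2^2/2).$$

Hence $\rho(K)\le CJ^2\log^2(2d)$. Finally, $\mathrm{sp}_K(\varepsilon)\le\min\{d,S(K)/\varepsilon^2\}$ and $1\le S(K)\le d$ give $J\le\sqrt{S(K)}\,(1+\log d)$. □

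## 6 Sharpness in norm cones

Let $K_{q,n}=\{(t,x)\in\mathbb R\times\mathbb R^n:\|x\|_q\le t\}$. Its dual is $K_{p,n}$, where $1/p+1/q=1$.

**Proposition 6.1.** *For $2\le q<\infty$, $n\ge1$ and $0<\varepsilon<1$,*

$$\mathrm{sp}_{K_{q,n}}(\varepsilon)\le\frac{Cq}{\varepsilon^2},\qquad\Lambda(K_{q,n})\le\min\Big\{q,\ 2+\frac{8q}{\log q}\Big\}.$$

*Proof.* *Support bound.* Put $H(t,x)=t^q-\|x\|_q^q$ on the cone and $H=0$ elsewhere. On the cone, its second derivative along $(u_0,u)\in K_{q,n}$ is

$$q(q-1)\Big(t^{q-2}u_0^2-\sum_j|x_j|^{q-2}u_j^2\Big)\ge0$$

by Hölder's inequality. A line in a nonzero cone direction either misses the cone or meets it in a half-line at whose endpoint $H=0$. Thus $H$ is convex on every such line.

By [17, Lemma 18], a nonzero, nonnegative, separately convex function on $[-1,1]^m$ that is homogeneous of degree $k$ is positive on at least a fraction $\exp(-2k)$ of the vertices. For interior $v_i$, condition on the magnitudes $|g_i|$ and apply this to $\sigma\mapsto H(\sum_i\sigma_i|g_i|v_i)^{\lceil q\rceil/q}$. Closedness of the cone extends the resulting probability bound to all lists. Hence $\rho(K_{q,n})\le2\lceil q\rceil$, and Theorem 5.1 gives the support bound.

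*Domination number.* It suffices to treat interior sums, since appending a vanishing interior summand covers the others. Convexity gives $H(e-rv)\ge H(e)-r\,DH(e)[v]$ for $v\in K_{q,n}$. It follows that $\|v\|_e\le DH(e)[v]/H(e)$, and Euler's identity gives $\Lambda\le q$.

For the finer bound put $s=(\log q)/(4q)\le1/3$ and $\psi(z)=|1+z|^q-1-qz$. We claim that

$$\psi(-sz)\le\psi(z),\qquad z\in\mathbb R. \tag{7}$$

For $z\ge0$, comparison of second derivatives gives $\psi(-sz)\le\psi(sz)\le\psi(z)$. For $z=-a\le-3$, we have $1+sa\le a-1$, so $\psi(sa)\le(a-1)^q-1\le\psi(-a)$. For $0\le a\le3$, Taylor's formula and then Bernoulli's inequality give

$$\psi(sa)\le\frac{q^2s^2a^2}2\exp(3sq)=\frac{qa^2}2\cdot\frac{\log^2q}{16q^{1/4}}\le\frac{qa^2}2\le\psi(-a).$$

This proves (7).

Normalize $e=(1,x)$ and $v_i=p_i(1,x+z_i)$, with $\sum_ip_i=1$ and $\sum_ip_iz_i=0$. Put $N=\|\cdot\|_q^q$, $h=1-N(x)>0$ and

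$$\Psi(z)=N(x+z)-N(x)-DN(x)[z],\qquad A_i=h-DN(x)[z_i].$$

Then $\sum_ip_iA_i=h$, and $N(x+z_i)\le1$ says that $\Psi(z_i)\le A_i$. Apply (7) in each coordinate with $x_j\ne0$; the other coordinates are immediate. This gives $\Psi(-sz_i)\le A_i$. For $0\le r\le1$, convexity of Ψ now yields

$$N(x-rsz_i)\le1-h+rs(A_i-h)+rA_i\le1-h+r(1+s)A_i.$$

The right side is at most one for $r=r_i$, where $1/r_i=1+(1+s)A_i/h$. Hence $\|v_i\|_e\le p_i(1+1/(r_is))$. These bounds sum to $2+2/s$. □

For the dual cone we use the coordinate vectors, which are the usual extremal example for Maurey's lemma in $\ell_p$. Pairing the $i$th summand $(1,e_i)\in K_{q,n}^*$ with $(1,n^{-1/q}\sigma)\in K_{q,n}$ gives $1+n^{-1/q}\sigma_i$. For $n\ge2$, Lemma 5.2 yields

$$\mathrm{sp}_{K_{q,n}^*}(\varepsilon)\ge\frac n2\big(1-\tau n^{1/q}\big). \tag{8}$$

**Corollary 6.2** (Sharp duality exponent)**.** *For $2\le q<\infty$ and $0<\varepsilon\le1/2$, some proper cone has $\mathrm{sp}_K(1/2)\le Cq$ and $\mathrm{sp}_{K^*}(\varepsilon)\ge\varepsilon^{-q}/10$.*

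*Proof.* Take $K=K_{q,n}$ with $n=\lfloor\varepsilon^{-q}\rfloor$. Proposition 6.1 gives the first bound, and the right side of (8) is at least $n/5$. □

*Proof of sharpness in Theorem 1.1.* Set $q=\max\{L,(L\log L)/16\}\le L^2$. Proposition 6.1 and Lemma 2.1 give $\Lambda(K_{q,n}^*)\le L$. Indeed, this is immediate if $q=L$, and otherwise $2+8q/\log q\le2+L/2\le L$. With $u=q\log(1/\tau)$,

$$\big(1+L\log(1/\tau)\big)\log(2L)\le\log(2L)+32u. \tag{9}$$

If $u\le12\log(2L)$, take the orthant of dimension $\lfloor L\rfloor$. It has $\Lambda\le L$ and needs $\lfloor L\rfloor\ge(2L)^{1/4}$ summands, which suffices by (9).

Otherwise take $n=\lfloor\exp(u/2)\rfloor$. Then $\tau n^{1/q}\le\sqrt\tau\le\exp(-1/q)$, so (8) gives

$$\mathrm{sp}_{K_{q,n}^*}(\varepsilon)\ge\frac{\exp(u/2)}{8q}\ge\exp(u/4).$$

In this case the right side of (9) is at most $33u$, which completes the proof. □
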